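\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cx}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\vt}{\vartheta}
\newcommand{\pt}{\partial}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
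\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Shape Design of the Degenerate Set for a Hyperbolic Equation on the Torus and Observability from Every Open Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a weak degeneracy can remove every geometric condition on the control region of a wave equation. On an arbitrary flat two-dimensional torus we design finitely many disjoint segments and consider $w\pt_{tt}y-\Div(w\nabla y)=0$. The weight $w$ is smooth and positive off the segments. On each side of a segment it is a multiple of a power of the distance, with exponent less than one. We prove that, for a residual set of exponents and amplitudes varying smoothly along the segments, one and the same equation is exactly observable, exactly controllable and exponentially stabilizable from every nonempty open set. The control time depends on the set, and the exponents may be arbitrarily small. The proof first turns an unobserved high-frequency wave into a solution of a scattering problem on a network of split rays. It then uses the polynomial growth of this network and a dimension count to exclude such solutions for generic coefficients.
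\end{abstract}

\section{Introduction}

By the Hilbert Uniqueness Method, exact controllability of a linear wave equation is equivalent to an observability inequality; see \cite{Lions,Weiss}. For smooth coefficients this inequality is a matter of geometry. It holds if all rays enter the control region within a fixed time \cite{Bardos,Rauch}, and it fails if some ray stays away from the closure of that region \cite{Bardos,Ralston}. Every smooth metric on a closed surface has a closed geodesic, so the corresponding wave equation is never observable from all open sets. On flat tori, plates and the Schr\"odinger equation are observable from every open set \cite{Jaffard}, whereas a damping supported in a small ball makes waves decay only polynomially \cite{Anantharaman}.

For degenerate hyperbolic equations, the one-dimensional theory is developed in \cite{Alabau,Bai,Gueye}, and higher-dimensional problems are treated in \cite{YangGuo,YangWu,YangZhong}. Our starting point is the work of Yang and Zhou \cite{YangZhou} on
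\begin{equation}\label{model}
\pt_{tt}y-\pt_{x_1x_1}y-\pt_{x_2}\left(|x_2|^\alpha\pt_{x_2}y\right)=0,\qquad 0<\alpha<1,
\end{equation}
in a rectangle with one side on $\{x_2=0\}$. They cut off a layer along that side, a procedure they call shape design, and obtain observability from the other three sides. In these higher-dimensional works the degeneracy is an obstacle, and the control region is subject to a geometric condition. Geometric hypotheses also appear in the results for interfaces and rough coefficients in \cite{Ervedoza,Gagnon}.

Here we take the degenerate set itself as the object of design, and we ask whether the geometric conditions can be removed. The substitution $s=x_1$, $r=\frac{2}{2-\alpha}|x_2|^{1-\alpha/2}\sgn x_2$ turns \eqref{model} into
\begin{equation*}
|r|^a\pt_{tt}y-\Div(|r|^a\nabla y)=0,\qquad a=\frac{\alpha}{2-\alpha}\in(0,1).
\end{equation*}
The rays are now straight lines. However, a wave that crosses $\{r=0\}$ has the fraction $\sin^2(\pi a/2)$ of its energy reflected, no matter how high its frequency is. A weakly degenerate line is therefore a beam splitter, and it can draw energy out of a trapped ray.

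It is not enough that some branch of each ray reaches the control region, because different branches interfere and may cancel there. Moreover, the coefficients are fixed before the control region is chosen, so the number of relevant splittings is unbounded and no perturbation argument applies. We keep track of all the amplitudes on an infinite network of rays. The network has polynomial growth. A solution that vanishes in the control region must thus satisfy far more cancellations in some finite part of the network than it has free data on the boundary of that part. Generic coefficients do not allow this.

Some of the ingredients have a history. We use joint semiclassical measures as in \cite{Gerard,Zworski}. Their behavior at an interface is studied in \cite{Miller}, and interference between split rays is a main theme of \cite{Jakobson}. Our network is of the type introduced in \cite{Chalker}. Generic nonvanishing of eigenfunctions on finite quantum graphs is proved in \cite{Berkolaiko}, and the last step of our genericity argument is a simple case of multijet transversality.

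We now describe the equation. Let $\La\subset\R^2$ be a lattice and $\Om=\R^2/\La$. Let $\Ga_1,\dots,\Ga_N\subset\Om$ be disjoint embedded closed segments, each horizontal or vertical in some orthonormal coordinates $(x_1,x_2)$. Their union is $\Ga$, and $\Ga^\circ$ is $\Ga$ without the endpoints. Near $\Ga_j$ we use orthonormal coordinates $(s,r)$ in which $\Ga_j=[0,L_j]\times\{0\}$. Fix $r_0\in(0,\frac12)$ such that the boxes $(-2r_0,L_j+2r_0)\times(-2r_0,2r_0)$ are embedded and disjoint. Fix also $\kappa\in C_0^\infty(-2r_0,2r_0)$ with $\kappa=1$ on $[-r_0,r_0]$, and $\beta\in C^\infty(\Ga;[0,1])$ which is positive on $\Ga^\circ$ and vanishes to infinite order at the endpoints. The design parameters range over the Baire space
\begin{equation*}
\mathcal P=C^\infty\big(\Ga;(0,1)\times\R\big).
\end{equation*}
For $(\hat a,\hat b)\in\mathcal P$ put $(a,b)=\beta\,(\hat a,\hat b)$, extended by zero beyond the endpoints, and define
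\begin{equation}\label{weight}
w=\exp\big[\kappa(r)\big(a(s)\log|r|+b(s)\sgn r\big)\big]\ \text{ in the boxes},\qquad w=1\ \text{ elsewhere}.
\end{equation}
Thus $w$ is smooth and positive off $\Ga$, and $w=e^{\pm b(s)}|r|^{a(s)}$ on the two sides of a segment. The equation is
\begin{equation}\label{wave}
\begin{cases}
w\,\pt_{tt}y-\Div(w\nabla y)=0,&\text{in }\Om\times(0,T),\\
y(0)=y^0,\ \pt_ty(0)=y^1,&\text{in }\Om,
\end{cases}
\end{equation}
and its conserved energy is $E(t)=\frac12\int_\Om w(|\pt_ty|^2+|\nabla y|^2)\df x$.

For every $\La$ we construct a set $\Ga$ such that, for a residual set of parameters in $\mathcal P$, equation \eqref{wave} is observable from every nonempty open set, in a time that depends on the set. We know of no earlier example of this phenomenon for a scalar wave equation in dimension at least two whose coefficients are smooth off finitely many hypersurfaces. The result concerns tori and does not cover the Dirichlet rectangle of \cite{YangZhou}. It gives neither an explicit pair $(a,b)$ nor a bound for the time.

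Section \ref{S2} contains the weighted spaces, the reduction to quasimodes, and the scattering at one segment. In Section \ref{S3} we design the segments and study the network of rays. In Section \ref{S4} we pass from quasimodes to the network and obtain the observability inequality. Our main results are Theorems \ref{generic}, \ref{limit} and \ref{main}, and Corollary \ref{control}.

\section{Preliminary}\label{S2}

Throughout this section $\Ga$ and $(\hat a,\hat b)\in\mathcal P$ are arbitrary. We write $a_*=\max a<1$, $L(r)=1+|\log|r||$, and $\mathcal O_j=(-r_0,L_j+r_0)\times(-r_0,r_0)$. Functions are complex valued.

\subsection{Solution spaces}

Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and the norm of $L^2(\Om;w)=L^2(\Om,w\df x)$. Since $w^{-1}$ is integrable,
\begin{equation*}
H^1(\Om;w)=\left\{u\in W^{1,1}(\Om)\colon \|u\|^2+\|\nabla u\|^2<\infty\right\}
\end{equation*}
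is a Hilbert space. On a square of side $d$ the exponent $a$ varies by $O(d)$. It follows that the product of the averages of $w$ and $w^{-1}$ over squares is bounded, that is, $w$ is an $A_2$ weight. Hence smooth functions are dense in $H^1(\Om;w)$ \cite{Kilpelainen}. We denote by $\A=-w^{-1}\Div(w\nabla\,\cdot)$ the self-adjoint operator in $L^2(\Om;w)$ associated with the form $\|\nabla u\|^2$.

For $|c|\le a_*$, $0<|r|\le d$ and an absolutely continuous function $h$, we have
\begin{equation}\label{oned}
|r|^c|h(r)|^2\le \frac Cd\left(\frac{|r|}d\right)^c\int_{-d}^d|\varrho|^c\left(|h|^2+d^2|h'|^2\right)\df\varrho .
\end{equation}
For $d=1$ this follows from $\sup|h|\le\int(|h|+|h'|)$ and the Cauchy--Schwarz inequality, and the general case follows by scaling. With $c=a(s)$ and $d=r_0$ we get $\int_{\mathcal O_j\cap\{|r|<\de\}}w|u|^2\le C\de\|u\|_{H^1(\Om;w)}^2$. Together with Rellich's theorem, this shows that $\A$ has compact resolvent. Its kernel consists of the constants.

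The next lemma justifies the multiplier identities used below. In the spirit of \cite{YangGuo,YangZhou}, we obtain it from uniformly elliptic approximations.

\begin{lemma}\label{regularity}
If $u\in D(\A)$ has compact support in $\mathcal O_j$, then
\begin{equation*}
\|\nabla\pt_su\|+\|w^{-1}\pt_r(w\pt_ru)\|+\|L\nabla u\|\le C\|\A u\|.
\end{equation*}
\end{lemma}

\begin{proof}
We work in the strip $\R\times(-1,1)$ with $w=e^{b\sgn r}|r|^a$, and we put $f=\A u$ and $w_\de=e^{b\sgn r}\max(|r|,\de)^a\ge w$. Let $u_\de$ solve $-\Div(w_\de\nabla u_\de)=wf$ with $u_\de=0$ at $r=\pm1$, and let $\|\cdot\|_\de$ be the norm with weight $w_\de$. The constants below do not depend on $\de\in(0,1)$. The energy estimate gives $\|\nabla u_\de\|_\de\le C\|f\|$. Since $|\pt_sw_\de|\le CLw_\de$, difference quotients in $s$ give
\begin{equation}\label{tangent}
X:=\|\nabla\pt_su_\de\|_\de\le\|f\|+C\|L\nabla u_\de\|_\de,\qquad X<\infty .
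\end{equation}
We have $\pt_r(w_\de\pt_ru_\de)=-wf-w_\de\pt_s^2u_\de-\pt_sw_\de\,\pt_su_\de$. Moreover, $w_\de L^2$ and $w_\de^{-1}$ have uniformly bounded integrals in $r$. Integration in $r$ therefore yields
\begin{equation*}
\int_\R\sup_r\left(|\pt_su_\de|^2+|w_\de\pt_ru_\de|^2\right)\df s\le C(X^2+\|f\|^2).
\end{equation*}
Hence, for $0<d<1$,
\begin{equation*}
\|L\nabla u_\de\|_\de^2\le C(X^2+\|f\|^2)\int_{-d}^dL^2|r|^{-a_*}\df r+CL(d)^2\|f\|^2 .
\end{equation*}
For small $d$, this and \eqref{tangent} give $X+\|L\nabla u_\de\|_\de\le C\|f\|$. Testing with smooth functions shows that $u_\de\to u$ weakly in the $H^1$ space with weight $w$. This proves the first and third bounds, and the second follows from the equation.
\end{proof}

\subsection{Spectrum and quasimodes}

Equation \eqref{wave} defines a unitary group on $\mathcal H=(H^1(\Om;w)/\Cx)\times L^2(\Om;w)$. We call it \emph{observable from} an open set $\omega$ if there are $T,C>0$ such that all solutions of finite energy satisfy
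\begin{equation}\label{obs}
E(0)\le C\int_0^T\!\!\int_\omega w|\pt_ty|^2\df x\df t .
\end{equation}

\begin{definition}
A \emph{quasimode} is a sequence $u_n\in D(\A)$, bounded in $L^2(\Om;w)$, together with numbers $\la_n\to+\infty$ such that $\|(\A-\la_n^2)u_n\|=o(\la_n)$. We usually omit the index $n$.
\end{definition}

\begin{lemma}\label{hautus}
If \eqref{wave} is not observable from a nonempty open set $\omega$, then there is a quasimode with $\|u_n\|=1$ and $\|1_\omega u_n\|\to0$.
\end{lemma}

\begin{proof}
We use the wave packet criterion of \cite{Ramdani}; see also \cite[Section 6.9]{Weiss}. It concerns a skew-adjoint generator with compact resolvent and a bounded observation $B$. The system is exactly observable in some time if there is $\epsilon>0$ such that $\|Bz\|\ge\epsilon\|z\|$ for every $\la\in\R$ and every combination $z$ of eigenvectors with eigenvalues in $i(\la-\epsilon,\la+\epsilon)$.

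In our case this fails for $\epsilon=1/n$. Normalizing the velocity components, we obtain $u_n$ with $\|u_n\|=1$ and $\|1_\omega u_n\|\to0$, whose spectrum for $\A^{1/2}$ lies within $1/n$ of some $\la_n\ge0$. If $\la_n$ had a bounded subsequence, we would get an eigenfunction vanishing in $\omega$. This contradicts unique continuation \cite[Section 17.2]{Hormander}, because $\Om\setminus\Ga$ is connected and $w$ is smooth and positive there.
\end{proof}

For a quasimode and a real Lipschitz function $h$, we have
\begin{equation}\label{equi}
\int_\Om wh\left(|\nabla u|^2-\la^2|u|^2\right)\df x=\big((\A-\la^2)u,hu\big)-\int_\Om w\,\bar u\,\nabla h\cdot\nabla u\df x .
\end{equation}
Taking $h=1$ and $h=\zeta^2$ with $0\le\zeta\le1$, we get
\begin{equation}\label{cacc}
\|\nabla u\|^2=\la^2\|u\|^2+o(\la),\qquad \|\zeta\nabla u\|\le C\left(\la\|\zeta u\|+\|u\nabla\zeta\|\right)+o(\la^{1/2}).
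\end{equation}

\begin{lemma}\label{nonconc}
If a quasimode tends to zero in $L^2_{\rm loc}(\Om\setminus\Ga)$, then $\|u_n\|\to0$.
\end{lemma}

\begin{proof}
By \eqref{cacc}, multiplication by a cutoff that is locally constant near $\Ga$ gives another quasimode. We may thus assume that $u$ has compact support in one box $\mathcal O_j$. By Lemma \ref{regularity}, $r\pt_ru$ and $s\pt_su$ belong to $H^1(\Om;w)$. We use them as multipliers. No term arises at $r=0$, because $u$, $\pt_su$ and $w\pt_ru$ are bounded in $r$ for almost every $s$. With $\mathcal Q=|\nabla u|^2-\la^2|u|^2$ we obtain
\begin{align}
2\|\pt_ru\|^2&=\int w(1+a)\mathcal Q\df x+o(\la^2),\label{multr}\\
2\|\pt_su\|^2&=\int wh\mathcal Q\df x+o(\la^2),\qquad h=1+sa'\log|r|+sb'\sgn r.\label{mults}
\end{align}

{\it Step 1.} From \eqref{multr} and \eqref{equi} we get $\|\pt_ru\|=o(\la)$. For $M\ge2$, inequality \eqref{oned} with $d=M/\la$ gives
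\begin{equation*}
\int_{|r|<2/\la}w|u|^2\df x\le \frac CM\left(\|u\|^2+M^2\la^{-2}\|\pt_ru\|^2\right).
\end{equation*}
The left side therefore tends to zero. Put $\mathcal Q_+=|\nabla u|^2+\la^2|u|^2$. By \eqref{cacc},
\begin{equation}\label{layer}
\int_{|r|<1/\la}w\mathcal Q_+\df x=o(\la^2).
\end{equation}

{\it Step 2.} Let $\varrho=\max(|r|,1/\la)$ and $h_1=1+sa'\log\varrho+sb'r/\varrho$. Then $|h_1|+|\pt_sh_1|\le C\log\la$ and $|\pt_rh_1|\le C\la$. So \eqref{equi} and Step 1 give $\int wh_1\mathcal Q=o(\la^2)$.

The difference $h-h_1$ is supported in $|r|\le1/\la$ and is bounded by $CL(\la r)$. Apply \eqref{oned} with $d=1/\la$ to $u$ and $\pt_su$ with $c=a$, and to $w\pt_ru$ with $c=-a$. By Lemma \ref{regularity}, this gives $\int w|h-h_1|^2\mathcal Q_+\le C\la^2$. The Cauchy--Schwarz inequality and \eqref{layer} now give $\int w(h-h_1)\mathcal Q=o(\la^2)$. Thus $\|\pt_su\|=o(\la)$ by \eqref{mults}, and $\|u\|\to0$ by \eqref{cacc}.
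\end{proof}

\subsection{Separation of variables near a segment}

Freeze $s$, and put $\nu=(1-a)/2$ and $w=e^{b\sgn\xi}|\xi|^a$. Consider the solutions of $(w\Phi')'+w\Phi=0$ on $\R$ for which $\Phi$ and $w\Phi'$ are continuous. The corresponding functions $w^{1/2}\Phi$ are spanned by
\begin{equation*}
e^{\pm b/2}|\xi|^{1/2}J_{-\nu}(|\xi|)\quad\text{and}\quad \pm e^{\mp b/2}|\xi|^{1/2}J_\nu(|\xi|)\qquad(\pm\xi>0).
\end{equation*}
Up to a common constant, $\xi^{1/2}J_{-\nu}(\xi)$ and $\xi^{1/2}J_\nu(\xi)$ behave at infinity like $\cos(\xi-\pi a/4)$ and $\sin(\xi+\pi a/4)$ \cite{Watson}. Hence there is a combination $\phi(s,\xi)$, smooth in $s$, such that
\begin{equation}\label{asym}
\phi(s,\xi)=
\begin{cases}
e^{i\xi}-\bar\rho\,e^{-i\xi}+O(|\xi|^{-1}),&\xi\to-\infty,\\
\tau e^{i\xi}+O(|\xi|^{-1}),&\xi\to+\infty,
\end{cases}
\end{equation}
where
\begin{equation}\label{coeff}
\tau=\frac{\cos(\pi a/2)}{\cosh b},\qquad \rho=\cos\frac{\pi a}2\tanh b-i\sin\frac{\pi a}2,\qquad \tau^2+|\rho|^2=1.
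\end{equation}
The Bessel asymptotics are locally uniform for complex $\nu$, so \eqref{asym} may be differentiated in $s$, as well as in $\xi$. For $|\xi|\le1$ the power series give $|\pt_s^k\phi|\le C_kL(\xi)^k$.

Note that $\tau>0$, and that $\rho\ne0$ on $\Ga^\circ$. At the endpoints and beyond, $\tau=1$ and $\rho=0$. The map $(a,b)\mapsto\rho$ is a diffeomorphism of $(0,1)\times\R$ onto the open lower half of the unit disc.

\begin{lemma}\label{scatter}
Let $u$ be a quasimode and $v=w^{1/2}u$. Let $f=f_n$ be bounded in $L^2(\R)$, with $\supp\hat f\subset[-c\la,c\la]$ for a fixed $c<1$. Put $K=(\la^2-D_s^2)^{1/2}$ and $\Pi=\varpi(D_s/\la)$, where $\varpi\in C_0^\infty(-1,1)$ equals one near $[-c,c]$. Define
\begin{equation*}
W=e^{irK}f-e^{-irK}\Pi(\bar\rho f)\quad(r<0),\qquad W=e^{irK}\Pi(\tau f)\quad(r>0).
\end{equation*}
If $\zeta\in C_0^\infty(\mathcal O_j)$ is real and independent of $r$ near $r=0$, then
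\begin{equation*}
\la^{-1}\int_{r\ne0}v\,\nabla\zeta\cdot\nabla\overline W\df x\to0 .
\end{equation*}
\end{lemma}

\begin{proof}
All norms in this proof are unweighted. In $\mathcal O_j\cap\{r\ne0\}$ we have
\begin{equation*}
P:=w^{1/2}(\A-\la^2)w^{-1/2}=-\Delta-\la^2+\frac{a(a-2)}{4r^2}+q,\qquad |q|\le CL^2 .
\end{equation*}
Suppose that a symbol $m(s,\sigma)$ is independent of $s$ outside $[0,L_j]$. A Fourier expansion in $s$ shows that $m(s,D_s)$ has norm at most $C\sup_\sigma\|m(\cdot,\sigma)\|_{C^2}$ on $L^2(\R)$. We use this bound repeatedly.

{\it Step 1.} Put $k(\sigma)=(\la^2-\sigma^2)^{1/2}$, $d=\la^{-1/2}$, and
\begin{equation*}
W_0(s,r)=\frac1{2\pi}\int e^{is\sigma}\phi(s,k(\sigma)r)\hat f(\sigma)\df\sigma .
\end{equation*}
The function $PW_0$ is given by the same integral with $\phi$ replaced by $-2i\sigma\pt_s\phi-\pt_s^2\phi+q\phi$. Therefore
\begin{equation}\label{inner}
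\la\|W_0(\cdot,r)\|_{L^2}+\|\pt_sW_0(\cdot,r)\|_{L^2}+\|PW_0(\cdot,r)\|_{L^2}\le C\la L(r)^4 .
\end{equation}
In particular $PW_0=o(\la)$ in $L^2(\{|r|\le2d\})$. On the other hand, $(\Delta+\la^2)W=0$ for $r\ne0$, and $W(\cdot,r)$ is bounded in $L^2$. So $PW=O(d^{-3/2})=o(\la)$ in $L^2(\mathcal O_j\cap\{|r|\ge d\})$.

{\it Step 2.} The function $k$ is uniformly Lipschitz on the support of $\varpi(\cdot/\la)$. Hence the commutators of $e^{\pm irK}\Pi$ and $\la^{-1}Ke^{\pm irK}\Pi$ with $\tau$ and $\bar\rho$ are $O(|r|+\la^{-1})$. By \eqref{asym}, for $d\le|r|\le2d$,
\begin{equation*}
\|(W-W_0)(\cdot,r)\|_{L^2}+\la^{-1}\|\pt_r(W-W_0)(\cdot,r)\|_{L^2}\le C\left(d+\frac1{\la d}\right)=2Cd .
\end{equation*}
Glue $W_0$ to $W$ by a smooth function of $r/d$ that varies only in this region, and call the result $\widetilde W$. The gluing adds $O(\la d^{1/2})$ to $P\widetilde W$. Thus $P\widetilde W=o(\la)$ in $L^2(\mathcal O_j)$.

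{\it Step 3.} By construction, $w^{-1/2}\widetilde W$ and $w\pt_r(w^{-1/2}\widetilde W)$ have no jump at $r=0$. So $\zeta w^{-1/2}\widetilde W\in D(\A)$. Testing $(\A-\la^2)u$ against this function gives
\begin{equation*}
\int v\,\overline{\left(\zeta P\widetilde W-2\nabla\zeta\cdot\nabla\widetilde W-\widetilde W\Delta\zeta\right)}\df x=o(\la).
\end{equation*}
The first and last terms are $o(\la)$. In the middle term we may replace $\widetilde W$ by $W$. Indeed, they differ only for $|r|\le2d$, where $\pt_r\zeta=0$ and where, by \eqref{inner}, their $s$-derivatives are $o(\la)$ in $L^2$.
\end{proof}

\section{Shape design}\label{S3}

In this section we choose first the segments and then the coefficients. No partial differential equation is involved.

\subsection{Design of the segments}

Fix a lift of each $\Ga_j$ to $\R^2$. It lies on a line $\{x_2=c_j\}$ or $\{x_1=c_j\}$. Let $\K$ be the countable field generated by the coordinates of the vectors of $\La$, and let $8\eta$ be the length of the shortest nonzero vector of $\La$.

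\begin{definition}\label{admissible}
The set $\Ga$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(H1)] For $m\in\La\setminus\{0\}$, the vector $(m_1,-m_2)$ is not parallel to a nonzero vector of $\La$.
\item[(H2)] The numbers $c_1,\dots,c_N$ are algebraically independent over $\K$.
\item[(H3)] Every straight segment of length $\eta$ in $\Om$ crosses eight distinct, mutually parallel $\Ga_j$ transversally, at points interior to both segments.
\end{enumerate}
\end{definition}

By (H1), horizontal and vertical half-lines are dense in $\Om$. By (H2), a horizontal or vertical line in $\Om$ contains at most one $\Ga_j$.

\begin{lemma}\label{existence}
For every lattice $\La$ there are orthonormal coordinates and an admissible set $\Ga$.
\end{lemma}

\begin{proof}
Condition (H1) excludes only countably many rotations of the coordinates. Let $Y\subset\Om$ be the union of the sides of a fine tiling by convex hexagons. Every segment of length $\eta$ meets $Y$ and is not contained in $Y$. By compactness, there is $\epsilon>0$ such that every such segment meets both of the disjoint open sets $O_1=\{\dist(\cdot,Y)<\epsilon\}$ and $O_2=\{\dist(\cdot,Y)>\epsilon\}$.

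Cross each nonvertical segment of length $\eta$ by eight short vertical segments inside $O_1$. Cross each vertical one by eight short horizontal segments inside $O_2$. Each choice also works for nearby segments. By compactness, a finite family satisfies (H3), and it still does after small translations of its members. Choose these translations so that (H2) holds. Parallel members then lie on different lines of $\Om$, so all the members are disjoint.
\end{proof}

From now on $\Ga$ is admissible.

\subsection{The network of rays}

\begin{notation}
Let $\theta$ be a unit vector with $\theta_1\theta_2\ne0$, and let $\Theta=\{(\pm\theta_1,\pm\theta_2)\}$. A \emph{vertex} is a point of $\Ga^\circ$. An \emph{edge} is a maximal open segment of $\Om\setminus\Ga^\circ$ with direction in $\Theta$. Edges have length at most $\eta$. Four half-edges, called \emph{ports}, meet at each vertex.

At a vertex, $\vt^*$ denotes the mirror image of $\vt\in\Theta$ in the segment through that vertex. An \emph{oriented vertex} is a vertex together with one of the two pairs $\{\vt,\vt^*\}$. An edge with one of its two directions joins two oriented vertices. The \emph{signed length} of a path of oriented vertices is the sum of the lengths of its edges, counted negatively for an edge traversed against its direction.

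Let $\La_i$ be the group of $i$th coordinates of the vectors of $\La$, and put
\begin{gather*}
M_1=\La_1+\sum_{\Ga_j\text{ vertical}}\Z c_j,\qquad M_2=\La_2+\sum_{\Ga_j\text{ horizontal}}\Z c_j,\\
P_\theta=\{t\in\R\colon t\theta\in M_1\times M_2\}.
\end{gather*}
For a vertex $z$, represented by the point $x$ on the fixed lift of its segment, put $I(z,\vt)=x_1/\vt_1-x_2/\vt_2$.
\end{notation}

By (H1), at most one of the two lines through a vertex is closed in $\Om$.

\begin{lemma}\label{periods}
{\rm(i)} The signed length of a closed path of oriented vertices belongs to $P_\theta$, which is a free abelian group of rank at most two.

{\rm(ii)} If $z$ and $z'$ are joined by at most $R$ edges and $\vt,\vt'\in\Theta$, then
\begin{equation}\label{position}
I(z',\vt')=\pm I(z,\vt)+p_1/\theta_1+p_2/\theta_2,
\end{equation}
where $(p_1,p_2)$ is a sum of at most $2R+1$ elements of a fixed finite subset of $M_1\times M_2$. In particular, at most $C(1+R)^{N+4}$ vertices lie within $R$ edges of a given vertex.
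\end{lemma}

\begin{proof}
(i) Modulo $M_i/\theta_i$, the number $x_i/\vt_i$ does not depend on the lift $x$ of a point. It is unchanged when $\vt$ is replaced by $\vt^*$ at a vertex, and along an edge it increases by the signed length. This gives the first assertion.

Let $t,t'\in P_\theta\setminus\{0\}$. The quotient $t'/t$ is a ratio of elements of $M_1$, and also a ratio of elements of $M_2$. These groups involve disjoint sets of the $c_j$, so $t'/t\in\K$ by (H2). If some $c_j$ occurs in $t\theta$, comparison of its integer coefficients shows that $t'/t$ is rational, and the rank is one. If this happens for no $t$, then $P_\theta\theta_1\subset\La_1$, and the rank is at most two. In both cases $P_\theta$ is finitely generated, because $M_1$ is.

(ii) Replacing $\vt$ by $-\vt$ changes the sign of $I$. Replacing it by $\vt^*$ adds $\pm2c_j/\theta_1$ on a vertical segment and $\pm2c_j/\theta_2$ on a horizontal one. Moving along an edge adds $m_1/\vt_1-m_2/\vt_2$, with $m$ in a fixed finite subset of $\La$. This proves \eqref{position}. The group $M_1\times M_2$ has rank at most $N+4$, and a vertex is determined by its segment and by the value of $I(\cdot,\theta)$.
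\end{proof}

\begin{definition}\label{ray}
A \emph{ray solution} consists of a vector $\theta$ as above, a group homomorphism $\psi$ from $\R$ to the unit circle, and a function $U\colon(\Om\setminus\Ga^\circ)\times\Theta\to\Cx$ with the following two properties. First,
\begin{equation*}
U(x+t\vt,\vt)=\psi(t)U(x,\vt)\quad\text{along each edge}.
\end{equation*}
This defines the values $U^\pm(z,\vt)=\psi(\mp t)U(z\pm t\vt,\vt)$ at a vertex $z$, where $t>0$ is small. Second, whenever $\vt$ points into $\{r>0\}$ at $z$,
\begin{equation}\label{vertex}
\begin{pmatrix}U^+(z,\vt)\\U^+(z,\vt^*)\end{pmatrix}
=\begin{pmatrix}\tau(z)&\rho(z)\\-\overline{\rho(z)}&\tau(z)\end{pmatrix}
\begin{pmatrix}U^-(z,\vt)\\U^-(z,\vt^*)\end{pmatrix}.
\end{equation}
No continuity, measurability or boundedness is required of $\psi$ or $U$. We say that $U$ \emph{vanishes over} $\omega$ if $U(x,\cdot)=0$ for all $x\in\omega\setminus\Ga^\circ$.
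\end{definition}

Inverting the matrix in \eqref{vertex} shows that $U^\dagger(x,\vt)=\overline{U(x,-\vt)}$ is a ray solution with the same $\theta$ and $\psi$. If $U\ne0$, one of $U+U^\dagger$ and $i(U-U^\dagger)$ is nonzero. It therefore suffices to study \emph{symmetric} solutions, for which $U=U^\dagger$.

For a symmetric solution, call an edge and its two ports \emph{dark} if $U$ vanishes on it, and \emph{lit} otherwise. Since $\tau\rho\ne0$, two dark ports at a vertex force all four to be dark. The lit edges and their endpoints form the \emph{lit graph}. Each of its vertices has at most one dark port.

A \emph{piece} is a nonempty finite connected set $F$ of vertices of the lit graph. A lit port of $F$ is \emph{free} if its edge leads out of $F$. Let $n_d$ and $n_f$ be the numbers of dark and free ports of $F$. The lit edges inside $F$ and the free ports split into maximal straight chains, which we call \emph{threads}. A thread is \emph{closed} if it is a closed geodesic, and \emph{open} otherwise. Each end of an open thread is a free port or faces a dark port. So there are exactly $(n_d+n_f)/2$ open threads.

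\begin{lemma}\label{dark}
A nonzero symmetric ray solution that vanishes over a nonempty open set $\omega$ has a piece with
\begin{equation}\label{excess}
n_d\ge2n_f+14 .
\end{equation}
\end{lemma}

\begin{proof}
Choose a connected component of the lit graph.

{\it Step 1. The component is infinite.} One of the two lines through each vertex is not closed. Every sufficiently long segment with that direction meets $\omega$, and an edge that meets $\omega$ is dark. Hence there is $R_0$ such that each vertex of the component lies within $R_0$ lit edges of a vertex with a dark port. Let $B_R$ be the ball of radius $R$ about a fixed vertex in the lit graph. For $F=B_R$ we have
\begin{equation*}
n_d\ge5^{-R_0}|B_{R-R_0}|,\qquad n_f\le4|B_{R+1}\setminus B_R| .
\end{equation*}
By Lemma \ref{periods}(ii), $|B_{R+1}|/|B_{R-R_0}|\to1$ along some sequence $R\to\infty$. Since $|B_R|\to\infty$, inequality \eqref{excess} holds for large $R$ in this sequence.

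{\it Step 2. The component is finite and all its threads are shorter than $\eta$.} Take $F$ to be the whole component. Then $n_f=0$, and we need seven open threads. All threads are open in the present case. If there were at most six, every simple cycle of $F$ would be shorter than $8\eta$, hence contractible in $\Om$. So $F$ would lift to a finite graph in $\R^2$. Every vertex has two opposite lit edges, which is impossible at an extreme point of the convex hull.

{\it Step 3. The component is finite and has a thread of length at least $\eta$.} Again $F$ is the whole component. Choose such a thread, and choose it closed if $F$ has a closed thread. Let $\vt$ be its direction. By (H3), it has vertices $z_j$ on eight distinct parallel segments $\Ga_j$, say horizontal ones. Each $z_j$ lies on a thread of direction $\vt^*$. These threads are open, either by (H1) or because $F$ has no closed thread.

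Suppose that $z_i$ and $z_j$, with $i\ne j$, lie on the same thread of direction $\vt^*$. Then $z_j-z_i=t\vt=t'\vt^*$ modulo $\La$. Hence
\begin{equation*}
(t-t')\vt_1\in\La_1,\qquad(t-t')\vt_2\in2(c_j-c_i)+\La_2 .
\end{equation*}
Thus $t\ne t'$ and $\vt_2/\vt_1=k(c_j-c_i)+k'$, with $k,k'\in\K$ and $k\ne0$. By (H2), this holds for at most one pair $\{i,j\}$. So at least seven of the eight threads are distinct, and $n_d\ge14$.
\end{proof}

\subsection{Design of the coefficients}

Dimensions in this subsection are real. We use the standard properties of semialgebraic sets \cite{Bochnak}. Such a set is a finite union of smooth manifolds. Its dimension does not increase under closure or under a semialgebraic map, and it is at most the dimension of the image plus the largest dimension of a fiber.

\begin{lemma}\label{dimension}
For each $V\ge1$ there is a countable family of closed semialgebraic sets $Z\subset\Cx^V$, independent of the coefficients, with $\dim Z\le2V-3$ and the following property. If a piece $F=\{z_1,\dots,z_V\}$ of a symmetric ray solution satisfies \eqref{excess}, then $(\rho(z_1),\dots,\rho(z_V))$ belongs to one of these sets.
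\end{lemma}

\begin{proof}
{\it Step 1. Reduction to three phases.} Choose a spanning tree of $F$ and orient its root. Transport along the tree orients every vertex $z$. Let $t_z$ be the signed length of the tree path from the root to $z$. Divide the four values in \eqref{vertex} at the oriented vertex $z$ by $\psi(t_z)$, and call the results $y_1,y_2$ (incoming) and $y_1',y_2'$ (outgoing). They still satisfy \eqref{vertex}, and we now have one number for each port.

Consider a lit edge from $z$ to $z'$ inside $F$. Give it the direction that belongs to the orientation of $z$, and let $t$ be its signed length. Let $y$ and $\tilde y$ be the numbers at its two ports. According to whether this direction belongs to the orientation of $z'$ or not,
\begin{equation}\label{link}
\tilde y=\psi(t_z+t-t_{z'})\,y\qquad\text{or}\qquad\overline{\tilde y}=\psi(t_z+t+t_{z'})\,y .
\end{equation}
In the first case the argument of $\psi$ is the signed length of a closed path. In the second case it is the signed length of a path from the oriented root to the oppositely oriented root, and any two such numbers differ by an element of $P_\theta$. By Lemma \ref{periods}(i), all the factors in \eqref{link}, and all the values of $\psi$ on $P_\theta$, are Laurent monomials in three numbers $\psi_1,\psi_2,\psi_3$ of modulus one.

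{\it Step 2. Elimination of the coefficients.} At each vertex, \eqref{vertex} implies
\begin{gather}
|y_1|^2+|y_2|^2=|y_1'|^2+|y_2'|^2,\label{flux}\\
\operatorname{Im}(y_1'\bar y_1)=\operatorname{Im}(y_2'\bar y_2),\label{phase}\\
\rho=\frac{y_1'\bar y_2-\overline{y_2'}\,y_1}{|y_1|^2+|y_2|^2}.\label{recover}
\end{gather}
When $y_iy_i'\ne0$, a thread passes through the vertex, and we call $\arg(y_i'/y_i)$ its \emph{increment} there. By symmetry, the increment equals $\arg(U^+/U^-)$ for either direction of the thread. A closed thread has a length $l\in P_\theta$, and going around it gives
\begin{equation}\label{closure}
\sum\text{increments}\equiv-\arg\psi(l)\pmod{2\pi}.
\end{equation}

Fix the graph $F$, the type of each port, and the exponents of the monomials. There are countably many such data. Let $S$ be the set of all triples $(\psi_1,\psi_2,\psi_3)$ and all port values, zero exactly at the dark ports, which satisfy \eqref{link}, \eqref{flux}, \eqref{phase} and \eqref{closure}. This set is semialgebraic. Let $Z$ be the closure of its image under \eqref{recover}. It remains to bound $\dim S$. We fix $\psi_1,\psi_2,\psi_3$.

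{\it Step 3. The moduli.} There is one modulus for each lit edge inside $F$ and one for each free port, so there are $2V-(n_d-n_f)/2$ of them. Work from the leaves of the tree toward the root. At each vertex other than the root, \eqref{flux} determines the modulus on the edge to its parent. So the moduli range over a set of dimension at most
\begin{equation*}
V-\frac{n_d-n_f}2+1 .
\end{equation*}

{\it Step 4. The arguments.} Fix the moduli as well. The arguments are determined by the increments and by one argument on each thread.

At each of the $n_d$ vertices with a dark port there is one increment, and it equals $0$ or $\pi$ by \eqref{phase}. Call the other $V-n_d$ vertices full. At a full vertex, \eqref{phase} reads $k_1\sin\varphi_1=k_2\sin\varphi_2$, where $\varphi_1,\varphi_2$ are the increments and $k_1,k_2>0$ are fixed. So each increment determines the other up to finitely many values.

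By (H1), distinct closed threads have no common vertex, and a closed thread passes through each of its vertices once. If a closed thread contains a full vertex, then \eqref{closure} determines its increment there from its other increments. This removes one parameter, which offsets the free argument on that thread. Each remaining closed thread has at least two vertices by (H3), all with a dark port. There are therefore at most $n_d/2$ of those. The arguments thus range over a set of dimension at most
\begin{equation*}
(V-n_d)+\frac{n_d+n_f}2+\frac{n_d}2=V+\frac{n_f}2 .
\end{equation*}
Adding the moduli and the three phases, and using \eqref{excess}, we get
\begin{equation*}
\dim S\le2V-\frac{n_d}2+n_f+4\le2V-3.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{generic}
Let $\Ga$ be admissible. There is a residual set $\mathcal G\subset\mathcal P$ such that, for $(\hat a,\hat b)\in\mathcal G$, no nonzero ray solution vanishes over a nonempty open set.
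\end{theorem}

\begin{proof}
By \eqref{position}, the vertices of a piece are smooth functions $z_i(o)$ of the two-dimensional parameter $o=(\theta,I(z_1,\theta))$, once their segments, the signs and the elements of $M_1\times M_2$ are given. There are countably many such families of functions. For each family, consider the open set of those $o$ for which the points $z_i(o)$ are distinct and lie in $\Ga^\circ$. It is a countable union of compact sets $D$ for which $z_1(D),\dots,z_V(D)$ are disjoint.

By Lemmas \ref{dark} and \ref{dimension}, the parameters for which the assertion fails lie in a countable union of sets of the form
\begin{equation*}
\mathcal B=\left\{(\hat a,\hat b)\in\mathcal P\colon\big(\rho(z_i(o))\big)_{i\le V}\in Z\ \text{ for some }o\in D\right\}.
\end{equation*}
Each $\mathcal B$ is closed. We show that it has no interior.

Choose $\varphi_i\in C_0^\infty(\Ga^\circ)$ equal to one on $z_i(D)$ and to zero on $z_k(D)$ for $k\ne i$. Perturb $(a,b)$ by $\sum_i\varphi_ie_i$, with small $e_i\in\R^2$. Since $\beta>0$ on $\Ga^\circ$, this is a small perturbation in $\mathcal P$. Let $Z'\subset\R^{2V}$ be the preimage of $Z$ under the diffeomorphism \eqref{coeff}, applied in each factor. If the perturbed parameters lie in $\mathcal B$, then
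\begin{equation*}
(e_i)_{i\le V}=q-\big((a,b)(z_i(o))\big)_{i\le V}\qquad\text{for some }q\in Z',\ o\in D.
\end{equation*}
The right side ranges over a finite union of smooth images of manifolds of dimension at most $2V-1$. This set has measure zero in $\R^{2V}$, so there are arbitrarily small perturbations outside $\mathcal B$.
\end{proof}

\section{Observability inequality}\label{S4}

We now show that a quasimode which disappears in $\omega$ produces a ray solution which vanishes over $\omega$. The amplitudes will be the correlations of reflected copies of the quasimode with one reference wave. Functions and sets on $\Om$ are identified with their periodic lifts to $\R^2$.

\begin{notation}
Let $\mathcal L$ be the set of oriented lines in $\R^2$. We identify the line through $x$ with direction $\vt=(\cos\varphi,\sin\varphi)$ with the point $(\varphi,x_1\sin\varphi-x_2\cos\varphi)$ of $T^*S^1$. Let $\Op$ be a semiclassical quantization on $L^2(S^1)$ with parameter $1/\la$. Up to errors $o(1)$ in norm, it respects products, adjoints and changes of variable, and $\|\Op(B)\|\le\sup|B|$ \cite{Zworski}. Define
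\begin{equation*}
\E g(x)=\left(\frac\la{2\pi}\right)^{1/2}\int_{S^1}e^{i\la x\cdot\vt}g(\vt)\df\vt,\qquad T_pg=e^{i\la p\cdot\vt}g\quad(p\in\R^2).
\end{equation*}
Then $(\Delta+\la^2)\E g=0$ and $\E T_pg=(\E g)(\cdot+p)$. Conjugation by $T_p$ acts on symbols by translating the lines. For $\zeta\in C_0^\infty(\R^2)$, the kernel of $\E^*\zeta\E$ is $\frac{\la}{2\pi}\hat\zeta(\la(\vt-\vt'))$. Integrating first in the direction orthogonal to $\vt-\vt'$ gives
\begin{equation}\label{xray}
\E^*\zeta\E=\Op\Big(\ell\mapsto\int_\ell\zeta\df t\Big)+O(\la^{-1}),
\end{equation}
where $\mathrm dt$ is arc length. In particular, $\E\colon L^2(S^1)\to L^2_{\rm loc}(\R^2)$ is bounded uniformly in $\la$.

Let $G$ be the countable group of isometries $x\mapsto(\pm x_1+p_1,\pm x_2+p_2)$ with $p\in M_1\times M_2$. It contains the translations by $\La$ and the reflections in all the lifted segments.
\end{notation}

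\begin{theorem}\label{limit}
Let $\Ga$ be admissible, let $(\hat a,\hat b)\in\mathcal P$, and let $\omega$ be a nonempty open set. If there is a quasimode with $\|u_n\|=1$ and $\|1_\omega u_n\|\to0$, then there is a nonzero ray solution that vanishes over $\omega$.
\end{theorem}

\begin{proof}
Put $v=w^{1/2}u$. Then $v$ is bounded in $L^2_{\rm loc}(\R^2)$, and in $L^2_{\rm loc}(\R^2\setminus\Ga)$ we have
\begin{equation}\label{free}
(\Delta+\la^2)v=o(\la),\qquad\nabla v=O(\la).
\end{equation}

{\it Step 1. The reference wave.} Suppose that $\E^*(\zeta v)\to0$ for all $\zeta\in C_0^\infty(\R^2\setminus\Ga)$. Expanding $e^{-i\sigma x\cdot\vt}$ in a power series, we find that $\la^{1/2}\widehat{\zeta v}((\la+\sigma)\vt)\to0$ in $L^2(S^1)$, uniformly for bounded $\sigma$. By \eqref{free}, the part of $\widehat{\zeta v}$ outside the annulus $||\xi|-\la|\le M$ has norm at most $C/M$. Hence $\zeta v\to0$ for every such $\zeta$, which contradicts Lemma \ref{nonconc}.

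After passing to a subsequence, we therefore have a real $\zeta_0\in C_0^\infty(\R^2\setminus\Ga)$ such that $g^0=\E^*(\zeta_0v)$ satisfies $|g^0|^2\df\vt\rightharpoonup\mathfrak m\ne0$. There are two cases.
\begin{itemize}
\item If $\mathfrak m$ has no atom, put $g=g^0$ and $H=\{0\}$.
\item If $\mathfrak m$ has an atom $\theta$, let $g$ be the restriction of $g^0$ to an arc about $\theta$, extended by zero. Let the arc shrink to $\theta$ so slowly that $\|g\|_{L^2}^2\to\mathfrak m(\{\theta\})$. Let $H$ be the group of vectors of $M_1\times M_2$ parallel to $\theta$.
\end{itemize}
In both cases $\int\zeta_0v\,\overline{\E g}\df x=\|g\|_{L^2}^2$ has a positive limit.

{\it Step 2. The amplitudes.} From now on limits are taken along a fixed free ultrafilter. Let $\widehat H$ be the group of unitary characters of $H$. For a finite sum $B(\ell,\chi)=\sum_{p\in H}B_p(\ell)\chi(p)$ with $B_p\in C_0^\infty(\mathcal L)$, put $\Op(B)=\sum_p\Op(B_p)T_p$.

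In the second case above, $g$ and all the sequences $\Op(B)g$ concentrate at the direction $\theta$, and $H$ fixes every line with that direction. So in both cases the unitary operators $T_p$, $p\in H$, commute asymptotically with the operators $\Op(B_0)$, $B_0\in C_0^\infty(\mathcal L)$, on the sequences generated from $g$ by these operators. Equip those sequences with the limiting inner product. The spectral theorem then gives a finite positive measure $\mathfrak M$ on $\mathcal L\times\widehat H$ such that
\begin{equation*}
\lim\big(\Op(B)g,\Op(B')g\big)_{L^2(S^1)}=\int B\overline{B'}\df\mathfrak M .
\end{equation*}
For $\mathfrak M$-almost every $(\ell,\chi)$, the vectors of $M_1\times M_2$ parallel to $\ell$ are exactly those of $H$. In the first case this holds because countably many directions carry no mass.

By \eqref{xray}, for finite sums with $\zeta_i\in C_0^\infty(\R^2)$,
\begin{equation*}
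\lim\Big\|\sum_i\zeta_i\,\E\Op(B_i)g\Big\|_{L^2}^2=\int\!\!\int_\ell\Big|\sum_i\zeta_iB_i\Big|^2\df t\df\mathfrak M .
\end{equation*}
The Riesz theorem now gives, for each $\gamma\in G$, a function $U_\gamma(x;\ell,\chi)$, defined for $x\in\ell$ and locally square integrable for $\mathrm dt\df\mathfrak M$, such that
\begin{equation}\label{amplitude}
\lim\int v(\gamma x)\,\overline{\zeta(x)\,\E\Op(B)g(x)}\df x=\int\!\!\int_\ell U_\gamma\,\overline{\zeta B}\df t\df\mathfrak M .
\end{equation}
Take $\gamma={\rm id}$, $\zeta=\zeta_0$, and $B=1$ near the lines that meet $\supp\zeta_0$. By \eqref{xray} and Step 1, the left side is then positive. So $U_{\rm id}$ is not zero on $\ell\setminus\Ga$, for a set of $(\ell,\chi)$ of positive measure.

{\it Step 3. Free propagation and periodicity.} The following properties hold for almost every $(\ell,\chi)$ and all $\gamma\in G$. Each follows from \eqref{amplitude} with a countable dense family of test functions.
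\begin{enumerate}
\item[(a)] $U_\gamma=0$ on $\ell\cap\gamma^{-1}\omega$, because $v\to0$ in $L^2(\omega)$.
\item[(b)] $U_\gamma$ is constant on each interval of $\ell\setminus\gamma^{-1}\Ga$. Indeed, let $\zeta$ be supported off $\gamma^{-1}\Ga$, and test \eqref{free}, composed with $\gamma$, against $\la^{-1}\zeta\E\Op(B)g$. Since $\la^{-1}\nabla\E=i\E\vt$, we get $\int_\ell U_\gamma\,\vt\cdot\nabla\bar\zeta\df t=0$.
\item[(c)] If $\gamma'(x)=\gamma(x+p)+m$ with $p\in H$ and $m\in\La$, then $U_{\gamma'}(x)=\chi(p)U_\gamma(x+p)$. This follows from the periodicity of $v$ and a translation of the integration variable.
\end{enumerate}

{\it Step 4. Transmission.} Fix $\gamma\in G$ and a lifted segment, with its coordinates $(s,r)$ and its reflection $R\in G$. Let $B$ be supported on lines $\ell$ for which $\gamma\ell$ points into $\{r>0\}$, and let $z$ be the point where $\gamma\ell$ crosses $\{r=0\}$. Up to a negligible error, $\Op(B)g$ is supported in a compact arc of such directions. Hence
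\begin{equation*}
(\E\Op(B)g)\circ\gamma^{-1}=e^{irK}f
\end{equation*}
with $f$ as in Lemma \ref{scatter}. Here $\hat f$ arises from the angular density by the change of variable $\sigma=\la\cos\varphi$, where $\varphi$ is the angle with the $s$-axis. Under this change of variable, multiplication of $f$ by a smooth function of $s$ is a pseudodifferential operator whose symbol is the value of that function at $z$. Therefore the transmitted and reflected parts of $W$ are
\begin{equation*}
(\E\Op(\tau(z)B)g)\circ\gamma^{-1}\qquad\text{and}\qquad-(\E\Op(\overline{\rho(z)}B)g)\circ(R\gamma)^{-1},
\end{equation*}
up to errors in the angular densities that tend to zero in $L^2(S^1)$.

Apply Lemma \ref{scatter} with $\zeta$ even in $r$, and use \eqref{amplitude}. The indicator functions of $\{\pm r>0\}$ may be approximated by smooth functions, because $\la^{-1}\nabla W(\cdot,r)$ is bounded in $L^2$ uniformly in $r$. Let $U_\gamma^-$ and $U_\gamma^+$ be the values just before and just after the crossing. By (b), integration along $\ell$ gives
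\begin{equation*}
\int\zeta(z)\left(U_\gamma^--\tau U_\gamma^++\rho U_{R\gamma}^+\right)\overline B\df\mathfrak M=0 .
\end{equation*}
The same argument applies to $R\gamma$ with the two sides exchanged, which replaces $b$ by $-b$ and $\rho$ by $-\bar\rho$. Thus, for almost every $(\ell,\chi)$ for which $z$ lies on the segment,
\begin{equation}\label{trans}
U_\gamma^-=\tau U_\gamma^+-\rho U_{R\gamma}^+,\qquad U_{R\gamma}^-=\bar\rho U_\gamma^++\tau U_{R\gamma}^+ .
\end{equation}
This is \eqref{vertex} with the matrix inverted. At an endpoint of the segment it says that the amplitudes have no jump.

We now fix $(\ell,\chi)$ for which all these properties hold and $U_{\rm id}$ is not zero on $\ell\setminus\Ga$. Write $\ell$ as $x(t)=x_0+t\theta$.

{\it Step 5. The line $\ell$ is neither horizontal nor vertical.} Suppose that it is horizontal. Call a horizontal segment $e\subset\Om\setminus\Ga$ null if $U_\gamma=0$ on $\ell\cap\gamma^{-1}e$ for all $\gamma\in G$. A horizontal line of $\Om$ contains at most one $\Ga_j$. After its removal there remain a line or two half-lines, each dense in $\Om$. The vertical segments cut each of them into a chain of intervals. One of these intervals meets $\omega$, and it is null by (a) and (b).

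Since $\tau\ne0$, relation \eqref{trans} shows that $U_\gamma^-=U_{R\gamma}^+=0$ if and only if $U_\gamma^+=U_{R\gamma}^-=0$. So the neighbors of a null interval are null, and hence all the intervals are null. This contradicts the choice of $(\ell,\chi)$. The vertical case is the same.

{\it Step 6. The ray solution.} We have $H=P_\theta\theta$. The circle group is divisible, so the character $t\mapsto\chi(t\theta)$ of $P_\theta$ extends to a homomorphism $\psi$ on $\R$. Let $D\gamma$ be the linear part of $\gamma$, and define
\begin{equation*}
U\big(\gamma x(t)\bmod\La,\ D\gamma\,\theta\big)=\psi(t)U_\gamma(x(t))\qquad(\gamma x(t)\notin\Ga^\circ).
\end{equation*}
Put $U=0$ at all other points of $(\Om\setminus\Ga^\circ)\times\Theta$.

Suppose that $(\gamma',t')$ and $(\gamma,t)$ give the same point and direction. Since $\theta_1\theta_2\ne0$, we have $D\gamma'=D\gamma$. Hence $\gamma'(x)=\gamma(x+p)+m$ with $m\in\La$ and $p=(t-t')\theta\in H$. By (c), the two values of $U$ agree. The set of points and directions reached by this formula is invariant under straight continuation and under reflection at the vertices. So (b) and \eqref{trans} show that $U$ is a ray solution. It is nonzero, and it vanishes over $\omega$ by (a).
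\end{proof}

Combining the preceding results, we obtain the observability inequality.

\begin{theorem}\label{main}
Let $\Om=\R^2/\La$ be any flat torus, and let $\Ga$ be admissible; such a set exists by Lemma \ref{existence}. There is a residual set $\mathcal G\subset\mathcal P$ with the following property. Let $(\hat a,\hat b)\in\mathcal G$, and let $w$ be given by \eqref{weight}. Then for every nonempty open set $\omega\subset\Om$ there are $T,C>0$ such that the solution of \eqref{wave} satisfies
\begin{equation*}
E(0)\le C\int_0^T\!\!\int_\omega w|\pt_ty|^2\df x\df t
\end{equation*}
for all $(y^0,y^1)\in H^1(\Om;w)\times L^2(\Om;w)$.
\end{theorem}

\begin{proof}
Take $\mathcal G$ from Theorem \ref{generic}. If the inequality failed for some $\omega$, then Lemma \ref{hautus} and Theorem \ref{limit} would give a nonzero ray solution that vanishes over $\omega$. This is impossible for parameters in $\mathcal G$.
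\end{proof}

\begin{corollary}\label{control}
Let $w$ be as in Theorem \ref{main}, and let $\omega$ be a nonempty open set.

{\rm(i)} There is $T'>0$ such that
\begin{equation*}
\pt_{tt}y+\A y=1_\omega f,\qquad f\in L^2(0,T';L^2(\Om;w)),
\end{equation*}
is exactly controllable in $H^1(\Om;w)\times L^2(\Om;w)$ in time $T'$.

{\rm(ii)} Let $d\in L^\infty(\Om)$ be nonnegative and bounded below by a positive constant on $\omega$. Then there are $C,c>0$ such that all solutions of $\pt_{tt}y+\A y+d\,\pt_ty=0$ with finite energy satisfy $E(t)\le Ce^{-ct}E(0)$ for $t\ge0$.
\end{corollary}

\begin{proof}
For a unitary group and a bounded operator $B$, exact observability by $B^*$, exact controllability by $B$, and exponential stability under the feedback $-BB^*$ are equivalent \cite{Haraux,Liu}. Applied in $\mathcal H$, this gives (ii), and it gives (i) up to an additive constant in $y$.

To adjust the constant, steer $(0,0)$ to a state $(k,1)$ with $k$ constant, wait for a time $t_0$, and steer back to rest. The final state is $(k'+t_0,0)$, where $k'$ does not depend on $t_0$. Choose $t_0$ with $k'+t_0\ne0$. Multiples of this control produce any prescribed constant.
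\end{proof}

\begin{remark}
The set $\mathcal G$ is dense in $\mathcal P$, so $a$ and $b$ may be taken arbitrarily small in $C^\infty$. For $a=b=0$, equation \eqref{wave} is the flat wave equation, which is not observable from any set whose closure misses a closed geodesic. Thus an arbitrarily weak degeneracy on the fixed set $\Ga$, with a suitable small jump in its amplitude, makes every nonempty open set a control region.
\end{remark}

\end{document}
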